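# SGD Is Minimax Optimal for Lipschitz Convex Losses under Every Concave Profile of Example Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Meng and De Sa showed that on smooth problems, the speed of SGD is governed by how quickly window averages of example gradients approach the full gradient. We remove smoothness and find the sharp form of this principle for Lipschitz convex losses. Suppose that, at any point determined by the past, the summed gradient error of the next $m$ examples has conditional mean at most $B(m)$. We prove that plain SGD, with a tuned constant step size and averaging, has expected error $O(R(G+\Gamma)/\sqrt T)$. Here $R$ is the initial distance, $G$ bounds the gradients, and $\Gamma=\sum_j2^{-j/2}B(\min\{2^j,T\})$. For every concave nondecreasing $B$ with $B(0)=0$ and $B(1)\le G$, no estimator improves on this by more than a universal constant. No independence, stationarity or mixing is assumed.

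For data that mix at rate $k^{-\theta}$, the error is $T^{-\min\{\theta,1/2\}}$, with an extra logarithm at $\theta=1/2$. In fixed dimension, shuffle once attains the with-replacement rate on Lipschitz convex losses up to logarithms. The same argument gives upper bounds for strongly convex, weakly convex and smooth convex problems.

## 1 Introduction

Stochastic gradient descent (SGD) minimizes an objective $f$ over a closed convex set $\mathcal W\subseteq\mathbb R^d$ through the iteration

$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\alpha\nabla f(w_t;x_t)\big),\qquad(1)$$

where $x_t$ is the example used at step $t$ and $\nabla f(\cdot\,;x_t)$ is a gradient or subgradient of its loss. The examples are often dependent. They may come from a shuffled dataset, a Markov chain, a low-discrepancy sequence or a time series.

Lu, Meng & De Sa (2022) treated many of these cases with one condition: the average of $m$ consecutive example gradients has squared error $O(m^{-\gamma})$. Their proof freezes the iterate over a window of length about $1/(\alpha L)$, where $L$ is the smoothness constant. Non-smooth losses, such as the hinge or absolute loss, allow no such window. The usual substitute is to bound the movement over $m$ steps by $\alpha Gm$, which loses a power of $T$ when dependence decays slowly. This leaves a basic question: how much dependence can SGD tolerate, and could another algorithm tolerate more?

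For Lipschitz convex losses, our answer is that *in the worst case over a dependence profile, SGD optimizes as accurately as any method can estimate a single mean.* The proof treats all window lengths together. We make four contributions.

- We bound the expected error of SGD by one weighted sum of conditional window biases. The bound covers Lipschitz losses that are convex or weakly convex (Section 3).
- For smooth convex losses, we show that windows shorter than $1/(\alpha L)$ drop out. With a strongly convex objective and a window condition that holds at every point, this improves the factor $\kappa$ in the complexity of Lu et al. to $\kappa^{1-1/\gamma}$ for $\gamma>1$ (Section 3).
- We derive new rates for Lipschitz convex losses under slow mixing, and under shuffling in fixed dimension (Section 4).
- We prove a matching lower bound in the Lipschitz convex case for every concave profile with $B(0)=0$ and $B(1)\le G$. For these profiles, the rate $T^{-1/2}$ is attainable if and only if $\sum_mB(m)m^{-3/2}<\infty$, and SGD then attains it with the usual step size (Section 5).

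## 2 Related Work

**Example ordering.** Lu et al. (2022) analyze smooth objectives for $\gamma\in[1,2]$. Mishchenko et al. (2020) give sharp rates for shuffling with smooth convex losses, and Appendix A.5 adapts their one-epoch inequality. For non-smooth losses, the dimension-free guarantees for shuffling (Koren et al., 2022; Liu & Zhou, 2025) do not reach the with-replacement rate.

**Dependent data.** Suppose the data mix at rate $k^{-\theta}$. The analysis of Duchi et al. (2012) gives SGD the rate $T^{-\theta/(2\theta+1)}$ on Lipschitz convex losses. Ma et al. (2022) improve this with minibatches, to $T^{-\theta/(\theta+1)}$ for $\theta<1$ and to nearly $T^{-1/2}$ for $\theta\ge1$. We show that unmodified SGD attains $T^{-1/2}$ as soon as $\theta>1/2$. Fort et al. (2026) study mirror descent under a forgetting condition with a gap parameter. Alacaoglu & Lyu (2023) treat constrained non-convex problems with dependent data.

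A different approach replaces the example gradient by a randomized multilevel estimator. It has been used for Markov data (Dorfman & Levy, 2022; Beznosikov et al., 2023) and for gradients of tunable accuracy (Paing & Jacot, 2026). Here the levels appear only in the proof, and the algorithm remains (1).

**Sums of dependent variables.** The series $\sum_mB(m)m^{-3/2}$ appears in the central limit theorem of Maxwell & Woodroofe (2000). Peligrad & Utev (2005) proved the corresponding moment inequality by dyadic induction and showed that the condition is sharp. For linear losses, our Lemma 1 reduces to an inequality of their type. Its decomposition along the path resembles Young integration and the stochastic sewing lemma (Young, 1936; Lê, 2020). Those tools require control of the path's increments. Our new step is to obtain that control from the regret inequality of SGD itself.

## 3 Window Biases and SGD Convergence

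Let $(\mathcal F_t)$ be a filtration such that $x_0,\dots,x_{t-1}$ are $\mathcal F_t$-measurable. The starting point $w_0\in\mathcal W$ is fixed. We write

$$f_t=f(\cdot\,;x_t),\qquad e_t=f_t-f,\qquad \|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}.$$

The symbol $\nabla$ denotes a fixed measurable choice of subgradient, and $\nabla e_t=\nabla f_t-\nabla f$. Let $f^*=\inf_{\mathcal W}f>-\infty$ and $\Delta=f(w_0)-f^*$. In the convex results, $w^*$ is a minimizer and $\|w_0-w^*\|\le R$.

**Assumption 1** (Lipschitz, weakly convex losses). *For some $\ell\ge0$, the objective and every example loss satisfy*

$$h(u)\ge h(w)+\langle\nabla h(w),u-w\rangle-\tfrac\ell2\|u-w\|^2\qquad(u,w\in\mathcal W).$$

*Moreover, $\sup_w\|\nabla f(w)\|\le G$ and $\mathbb E\sup_w\|\nabla f_t(w)\|^2\le G^2$ for every $t$.*

The convex case is $\ell=0$. Our condition on the order is the following.

**Assumption 2** (Window bias). *There is a nondecreasing function $B$ such that, for all $0\le\tau<\tau+m\le T$ and every square-integrable $\mathcal F_\tau$-measurable point $w\in\mathcal W$,*

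$$\Bigg\|\,\mathbb E\Bigg[\sum_{t=\tau}^{\tau+m-1}\nabla e_t(w)\ \Bigg|\ \mathcal F_\tau\Bigg]\Bigg\|_{L^2}\le B(m).\qquad(2)$$

*We say that it holds in **strong form** if (2) holds with the conditional expectation removed.*

Some familiar cases illustrate the condition.

- Independent unbiased sampling has $B=0$.
- Any permutation-based order on $n$ examples, with gradient errors bounded by $A$, satisfies the strong form with $B(m)=A\min\{m,2n\}$, because whole epochs cancel.
- If the condition of Lu et al. holds at every $w$ with $\Phi=0$, the strong form holds with $B(m)=Cm^{1-\gamma/2}$.

Neither their condition nor ours implies the other. Theirs is required only at $w_\tau$ and permits a relative error term $\Phi$. Ours is required at other points determined by the past, but bounds only a conditional mean.

The profile $B$ enters our bounds through

$$\Gamma_k(N)=\sum_{j\ge0}\frac{B(\min\{2^jk,N\})}{\sqrt{2^jk}},\qquad \Gamma=\Gamma_1,\qquad \sigma(N)^2=G^2+\Gamma(N)^2.$$

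For $B(m)=Cm^{1-\gamma/2}$ and $k\le N$, up to constants depending on $\gamma$,

$$\Gamma_k(N)\lesssim\begin{cases}CN^{(1-\gamma)/2}&0<\gamma<1,\\ C\log(2N/k)&\gamma=1,\\ Ck^{(1-\gamma)/2}&1<\gamma\le2.\end{cases}\qquad(3)$$

All our upper bounds follow from one lemma. We state it for abstract sequences so that it also applies to blocks of steps and to smoothed losses.

**Lemma 1.** *Let $z,w_0,\dots,w_N$ be square-integrable random points, let $f_t=f+e_t$ be random functions, and let $B\ge0$ be nondecreasing. Suppose the expectations below are finite and, for some real numbers $c_t$, the following hold.*

*(a) For $t<N$ and $u\in\{z,w_0,\dots,w_t\}$,*
$$\mathbb E\|w_{t+1}-u\|^2\le\mathbb E\|w_t-u\|^2-2\alpha\,\mathbb E[f_t(w_t)-f_t(u)]+c_t.$$

*(b) For $0\le\tau<\tau+m\le N$ and $u,v\in\{z,w_0,\dots,w_\tau\}$,*
$$\mathbb E\sum_{t=\tau}^{\tau+m-1}[e_t(u)-e_t(v)]\le B(m)\|u-v\|_{L^2}.$$

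*(c) For $t<N$, $\delta_t:=\mathbb E[f(w_t)-f(z)]\ge0$.*

*Then*
$$\mathbb E\|w_N-z\|^2+2\alpha\sum_{t<N}\delta_t\le2\,\mathbb E\|w_0-z\|^2+2\sum_{t<N}c_t+2\alpha^2N\,\Gamma(N)^2.$$

The proof combines two estimates. The error that dependence causes at window length $m$ is at most the bias $B(m)$ times the distance travelled in the preceding window. Conversely, (a) with a past iterate as comparator bounds the total squared distance travelled, at every window length, in terms of the error being estimated. Substituting one estimate into the other closes the bound.

**Theorem 1** (Convex case). *Under Assumptions 1 and 2 with $\ell=0$, SGD with any step size $\alpha>0$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E[f(w_t)-f^*]\le\frac{R^2}{\alpha T}+\alpha\,\sigma(T)^2.$$

*With $\alpha=R/(\sigma(T)\sqrt T)$, the averaged iterate $\bar w$ and the last iterate satisfy*

$$\mathbb Ef(\bar w)-f^*\le\frac{2R\,\sigma(T)}{\sqrt T},\qquad \mathbb Ef(w_{T-1})-f^*\le\frac{2R\,\sigma(T)}{\sqrt T}\big(1+\lceil\log_2T\rceil\big).$$

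By (3), the averaged iterate has error $O(T^{-1/2})$ for $\gamma>1$ and $O(T^{-1/2}\log T)$ for $\gamma=1$. For $\gamma<1$ the error is $O(T^{-\gamma/2})$, which is the guaranteed accuracy of averaging all $T$ example gradients at one fixed point.

**Theorem 2** (Strongly convex case). *Suppose in addition that $f(w)-f^*\ge\frac\mu2\|w-w^*\|^2$ on $\mathcal W$. If $T=IN$ for integers $I,N$ with $\alpha\mu N\ge6$, then*

$$\frac1N\sum_{t=T-N}^{T-1}\mathbb E[f(w_t)-f^*]\le2^{-I}\Delta+4\alpha\,\sigma(2N)^2.$$

Thus only windows of length $O(1/(\alpha\mu))$ matter.

For non-convex losses, we measure stationarity by the gradient of the Moreau envelope, as in Davis & Drusvyatskiy (2019):

$$\mathcal G(w)=256\ell\,(w-\hat w),\qquad \hat w=\operatorname*{argmin}_{v\in\mathcal W}\big\{f(v)+128\ell\|v-w\|^2\big\}.$$

**Theorem 3** (Weakly convex case). *Let Assumptions 1 and 2 hold with $\ell>0$. Let $N\ge2$ divide $T$, and set $\alpha=1/(16\ell N)$. Then*

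$$\min_{t<T}\mathbb E\|\mathcal G(w_t)\|^2\le\frac{1024\,\ell\Delta N}{T}+\frac{256\,\sigma(N)^2}{N}.$$

The right side is at most $\epsilon^2$ after $O(\epsilon^{-4})$ steps when $\Gamma$ is bounded, and after $O(\epsilon^{-2-2/\gamma})$ steps when $\gamma<1$.

With smoothness, the short windows also drop out, which permits rates faster than those of independent sampling.

**Theorem 4** (Smooth convex case). *Let $\mathcal W=\mathbb R^d$. Suppose $f$ and all example losses are convex and $L$-smooth, and Assumption 2 holds in strong form. Let $k\ge1$ be an integer dividing $T$, with $\alpha Lk\le1/16$. Then*

$$\frac kT\sum_{i<T/k}\mathbb E[f(w_{ik})-f^*]\le\frac{3R^2}{2\alpha T}+8\alpha\,\Gamma_k(T)^2.$$

*Suppose also that $f$ is $\mu$-strongly convex and $T=IN$, where $k$ divides $N$ and $\alpha\mu N\ge6$. Then the same average, taken over $T-N\le ik<T$, is at most $2^{-I}\Delta+32\alpha\,\Gamma_k(2N)^2$.*

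Take $\gamma>1$ and $k=\lfloor1/(16\alpha L)\rfloor$. The noise term is then $O(C^2\alpha^\gamma L^{\gamma-1})$, and Appendix A.5 shows that this order is attained. With $\kappa=L/\mu$, error $\epsilon^2$ is reached after

$$T=\tilde O\Big(\kappa+\kappa^{1-1/\gamma}\big(C^2/(\mu\epsilon^2)\big)^{1/\gamma}\Big)$$

steps. Theorem 2 of Lu et al., which does not need convex examples, has $\kappa$ in place of $\kappa^{1-1/\gamma}$.

## 4 Analysis of Existing Scan Orders

**Mixing data.** Let $f(w)=\mathbb E_{x\sim\pi}f(w;x)$. Consider the total variation distance between $\pi$ and the conditional law of $x_{\tau+k-1}$ given $\mathcal F_\tau$. Let $\phi(k)$ bound its $L^2$ norm for every $\tau$.

**Proposition 1.** *If all example gradients have norm at most $G$, then Assumption 2 holds with*

$$B(m)=2G\sum_{k\le m}\phi(k),\qquad\text{and}\qquad\Gamma(N)\le7G\sum_{k\le N}\frac{\phi(k)}{\sqrt k}.$$

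For convex losses and $\phi(k)\le k^{-\theta}$, Theorem 1 therefore gives the following rates.

| Mixing exponent | SGD (Duchi et al.) | Minibatches (Ma et al.) | SGD (Theorem 1) |
|---|---|---|---|
| $0<\theta<1/2$ | $T^{-\theta/(2\theta+1)}$ | $T^{-\theta/(\theta+1)}$ | $T^{-\theta}$ |
| $\theta=1/2$ | $T^{-1/4}$ | $T^{-1/3}$ | $T^{-1/2}\log T$ |
| $1/2<\theta<1$ | $T^{-\theta/(2\theta+1)}$ | $T^{-\theta/(\theta+1)}$ | $T^{-1/2}$ |

For weakly convex losses and $\theta>1/2$, Theorem 3 gives the complexity $O(\epsilon^{-4})$ of independent sampling. In particular, the mixing coefficients need not be summable.

**Markov chains and data echoing.** A chain with mixing time $t_{\rm mix}$ has $\phi(k)\le2^{-\lfloor(k-1)/t_{\rm mix}\rfloor}$, so $\sigma^2=O(G^2t_{\rm mix})$. Independent examples echoed $c$ times have $\phi(k)=0$ for $k\ge c$, so $\sigma^2=O(G^2c)$. Neither bound has a logarithmic factor.

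**Shuffle once and random reshuffling.** Shuffle once does not mix, since its first epoch determines all later examples. We instead fix the permutations and apply Lemma 1 to the resulting deterministic sequence.

**Proposition 2.** *Let $\mathcal W\subset\mathbb R^d$ have diameter at most $R$, and let $f$ be the average of $n$ convex losses with subgradients bounded by $G$. For $p\in(0,1)$, put*

$$\Lambda=d\log(1+2\sqrt{nT})+\log(2e^2T^2/p).$$

*Under shuffle once or random reshuffling, with $\alpha=R/(G\sqrt{\Lambda T}\log(2n))$, we have with probability at least $1-p$*

$$f(\bar w)-f^*=O\Big(GR\log(2n)\sqrt{\Lambda/T}\Big).$$

After $K$ epochs this is $\tilde O(GR\sqrt{d/(nK)})$, for any $K$ and without smoothness. For comparison, an arbitrary permutation-based order gives $O(GR/\sqrt K)$.

## 5 Optimality

The next result applies to all estimators, including those that know the loss, store every example and use unlimited computation.

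**Theorem 5.** *Let $B$ be concave and nondecreasing, with $B(0)=0$ and $B(1)\le G$. For every $T$ and $R$, there are two one-dimensional problems with the same linear loss and stationary Gaussian examples such that:*

- *both satisfy Assumptions 1 and 2 with $\ell=0$, and $\|w_0-w^*\|\le R$;*
- *every estimator $\tilde w\in\mathcal W$ computed from $x_0,\dots,x_{T-1}$ satisfies, on at least one of them,*

$$\mathbb Ef(\tilde w)-f^*\ge\frac{R\,\sigma(T)}{150\sqrt T}.$$

*For $\mu$-strongly convex objectives, with gradient bound $2G$, the corresponding lower bound is $\Omega(\sigma(T)^2/(\mu T))$.*

Theorems 1 and 5 determine the minimax error for each such profile within a factor of 300. With $\alpha=6/(\mu N)$ and $I$ logarithmic, Theorem 2 is optimal up to a logarithmic factor.

By Cauchy condensation, $\Gamma$ is bounded exactly when $\sum_mB(m)m^{-3/2}<\infty$. If this series diverges, no method has worst-case error $O(T^{-1/2})$. If it converges, SGD has that rate with the usual step size $R/(G\sqrt T)$, which requires no knowledge of $B$.

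The exponents in the last column of the table are also optimal when, as in Proposition 1, stationarity is not required. The exponent $1/2$ is optimal already for independent data. For the exponent $\theta$, take the loss $Gxw$ on $[-R,R]$, and let $\pi_\pm$ be the laws on $\{-1,1\}$ with means $\pm T^{-\theta}$. Draw fair signs before time $T$ and independent samples from $\pi_\pm$ afterwards. Both processes have $\phi(k)\le k^{-\theta}$, and their first $T$ examples have the same law. Every estimator therefore has error at least $GRT^{-\theta}$ on one of them.

## 6 Conclusion

For Lipschitz convex losses, one weighted sum of window biases determines the minimax cost of a concave dependence profile, and plain SGD attains it. Strong convexity removes the long windows from this sum, and smoothness removes the short ones. Three questions remain: whether the optimal step size can be chosen without knowing $\Gamma$, whether Theorem 3 is optimal when $\Gamma$ is unbounded, and how to include a relative error term such as $\Phi$.

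# A Appendix

## A.1 Proof for Lemma 1

Put

$$r=\mathbb E\|w_0-z\|^2,\qquad c=\sum_{t<N}c_t,\qquad S=\sum_{t<N}\delta_t,\qquad Z=\mathbb E\sum_{t<N}[e_t(z)-e_t(w_t)].$$

Summing (a) with $u=z$ gives

$$\mathbb E\|w_N-z\|^2+2\alpha S\le r+c+2\alpha Z.\qquad(4)$$

To bound $Z$, extend the path to all integer times:

$$v_s=z\quad(s<0),\qquad v_s=w_s\quad(0\le s\le N),\qquad v_s=w_N\quad(s>N).$$

For $s\in\mathbb Z$ and $m$ a power of two, let $J(s,m)=[s,s+m)\cap[0,N)$. Define

$$y(s,m)=\mathbb E\sum_{t\in J(s,m)}[e_t(v_s)-e_t(w_t)],\qquad q(s,m)=\mathbb E\|v_{s+m}-v_s\|^2.$$

Both vanish unless $-m\le s<N$. Both take only finitely many values as $s$ and $m$ vary. Set

$$Y_m=\frac1m\sum_sy(s,m),\qquad Q_m=\frac1m\sum_sq(s,m),\qquad Q=\sup_mQ_m<\infty.$$

**Step 1: bounding the movement.** For $0\le s<N$, sum (a) over $J(s,m)$ with $u=w_s$. By (c), $\sum_{t\in J(s,m)}(\delta_s-\delta_t)\le m\delta_s$. Hence

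$$q(s,m)\le2\alpha m\delta_s+2\alpha y(s,m)+\sum_{t\in J(s,m)}c_t.$$

For each of the $m$ indices $-m\le s<0$, use $u=z$ instead and drop the nonnegative gaps:

$$q(s,m)\le r+2\alpha y(s,m)+\sum_{t\in J(s,m)}c_t.$$

Each $t\in[0,N)$ lies in exactly $m$ windows. Summing over $s$ and dividing by $m$ gives

$$Q_m\le r+c+2\alpha S+2\alpha Y_m.\qquad(5)$$

**Step 2: doubling the window.** Splitting a window in half gives the identity

$$y(s,2m)=y(s,m)+y(s+m,m)+\mathbb E\sum_{t\in J(s+m,m)}[e_t(v_s)-e_t(v_{s+m})].$$

The last term vanishes if $s+m<0$, because both points are then $z$. It also vanishes if $s+m\ge N$, because the sum is then empty. For the remaining $N$ values of $s$, (b) bounds it by $B(\min\{m,N\})\sqrt{q(s,m)}$. Sum over $s$, apply Cauchy–Schwarz and divide by $2m$:

$$Y_{2m}\le Y_m+\frac{B(\min\{m,N\})}{2\sqrt m}\sqrt{NQ_m}.$$

Since $Y_1=0$, every power of two $m$ satisfies

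$$2Y_m\le\Gamma(N)\sqrt{NQ}.\qquad(6)$$

For $m\ge N$, we have $y(s,m)=Z$ at the $m-N$ indices $N-m\le s<0$. At most $2N$ other terms are nonzero, and they are bounded uniformly in $m$. Thus $Y_m\to Z$, and (6) also holds with $Z$ in place of $Y_m$.

**Step 3: closing the bound.** Let $U=r+c+\alpha\Gamma(N)\sqrt{NQ}$. By (4) and (6),

$$0\le\mathbb E\|w_N-z\|^2+2\alpha S\le U.$$

By (5) and (6), $Q\le U+2\alpha S\le2U$. Therefore

$$U\le r+c+\alpha\Gamma(N)\sqrt{2NU}\le r+c+\alpha^2N\Gamma(N)^2+\tfrac12U.$$

This gives $U\le2r+2c+2\alpha^2N\Gamma(N)^2$, as required. ∎

## A.2 Convergence analysis: convex case

We first verify the hypotheses of Lemma 1 for SGD.

Under Assumption 1, the restriction of each loss to a segment is Lipschitz. At almost every point of the segment, its derivative is given by the chosen subgradient. Hence

$$e_t(u)-e_t(v)=\int_0^1\big\langle\nabla e_t(v+a(u-v)),\,u-v\big\rangle\,da.$$

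The same identity holds for smooth losses. If $u$ and $v$ are $\mathcal F_\tau$-measurable, so is each point $v+a(u-v)$. Sum over a window starting at $\tau$, condition on $\mathcal F_\tau$, and apply Cauchy–Schwarz and (2). This proves (b).

Projection is nonexpansive, so Assumption 1 gives, for every $u\in\mathcal W$,

$$\|w_{t+1}-u\|^2\le(1+\alpha\ell)\|w_t-u\|^2-2\alpha[f_t(w_t)-f_t(u)]+\alpha^2\|\nabla f_t(w_t)\|^2.\qquad(7)$$

When $\ell=0$, this is (a) with $c_t=\alpha^2G^2$.

We may start the lemma at any deterministic time $\tau$. Let $z$ be $\mathcal F_\tau$-measurable, with $\mathbb Ef(w_t)\ge\mathbb Ef(z)$ for $\tau\le t<\tau+n$. Then

$$\sum_{t=\tau}^{\tau+n-1}\mathbb E[f(w_t)-f(z)]\le\frac{\mathbb E\|w_\tau-z\|^2}{\alpha}+\alpha n\,\sigma(n)^2.\qquad(8)$$

*Proof of Theorem 1.* Taking $\tau=0$, $n=T$ and $z=w^*$ in (8) proves the first bound. Convexity gives the bound for $\bar w$.

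For the last iterate, we compare with earlier iterates, following an idea of Shamir & Zhang (2013). Let $g_t=\mathbb Ef(w_t)-f^*$. Call $\tau$ a *suffix minimum* if $g_\tau\le g_t$ for all $\tau\le t<T$. For such $\tau$, apply (8) with $z=w_\tau$ and $n=T-\tau$:

$$\sum_{t=\tau}^{T-1}(g_t-g_\tau)\le\alpha n\,\sigma(T)^2.$$

Let $\tau'$ minimize $g_t$ over the last $\lceil n/2\rceil$ indices. Then $\tau'$ is a suffix minimum, $T-\tau'\le\lceil n/2\rceil$, and $g_{\tau'}\le g_\tau+2\alpha\sigma(T)^2$.

Start from a minimizer of $g_t$ over $[0,T)$, whose value is at most the average. At most $\lceil\log_2T\rceil$ repetitions reach $T-1$, which proves the last bound. ∎

## A.3 Convergence analysis: strongly convex case

*Proof of Theorem 2.* Divide time into $I$ phases of length $N$. Let $A_i$ be the average of $g_t$ over phase $i$, and put $A_0=\Delta$.

For $i\ge1$, choose a time $\tau$ in phase $i$ with $g_\tau\le A_i$. For $i=0$, take $\tau=0$. In both cases $\mathbb E\|w_\tau-w^*\|^2\le2A_i/\mu$. Apply (8) with $z=w^*$, from $\tau$ to the end of phase $i+1$. This covers at most $2N$ steps, so

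$$A_{i+1}\le\frac{2A_i}{\alpha\mu N}+2\alpha\sigma(2N)^2\le\tfrac12A_i+2\alpha\sigma(2N)^2.$$

Iterating proves the theorem. ∎

## A.4 Convergence analysis: weakly convex case

*Proof of Theorem 3.* Fix $\tau\le T-N$. Put $z=\hat w_\tau$, $r=\mathbb E\|w_\tau-z\|^2$ and $\sigma=\sigma(N)$. The definition of $z$ gives

$$\mathbb Ef(z)\le\mathbb Ef(w_\tau)-128\ell r.\qquad(9)$$

We claim that some deterministic $\tau'$ with $\tau<\tau'<\tau+N$ satisfies

$$\mathbb Ef(w_{\tau'})\le\mathbb Ef(z)+64\ell r+4\alpha\sigma^2.\qquad(10)$$

This is immediate if $\mathbb Ef(w_t)<\mathbb Ef(z)$ for some $t$ in that range. Otherwise, together with (9), hypothesis (c) holds on $[\tau,\tau+N)$.

Let $P=\max_{0\le n\le N}\mathbb E\|w_{\tau+n}-z\|^2$. Every comparator $u$ in (a) has $\mathbb E\|w_t-u\|^2\le4P$. Thus (7) gives (a) with $c_t=\alpha^2G^2+4\alpha\ell P$. Put $H=2r+2\alpha^2N\sigma^2$. Since $8\alpha\ell N=1/2$, Lemma 1 gives, for each $n\le N$,

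$$\mathbb E\|w_{\tau+n}-z\|^2+2\alpha\sum_{t=\tau}^{\tau+n-1}\mathbb E[f(w_t)-f(z)]\le H+\tfrac12P.$$

Maximizing over $n$ shows that $P\le2H$. Taking $n=N$ then shows that the sum of the gaps is at most $H/\alpha$. One of the $N-1$ gaps after time $\tau$ is therefore at most

$$\frac{2H}{\alpha N}=64\ell r+4\alpha\sigma^2.$$

This proves (10).

Combining (9) and (10), and using $\mathbb E\|\mathcal G(w_\tau)\|^2=(256\ell)^2r$, we obtain

$$\mathbb Ef(w_{\tau'})\le\mathbb Ef(w_\tau)-\frac{\mathbb E\|\mathcal G(w_\tau)\|^2}{1024\ell}+4\alpha\sigma^2.$$

Start at $\tau=0$ and repeat $T/N$ times. Each repetition advances fewer than $N$ steps, so every starting time is at most $T-N$. Telescoping gives

$$\min_{t<T}\mathbb E\|\mathcal G(w_t)\|^2\le1024\ell\Big(\frac{\Delta N}{T}+4\alpha\sigma^2\Big).$$

Substituting $\alpha=1/(16\ell N)$ finishes the proof. ∎

## A.5 Convergence analysis: smooth case

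*Proof of Theorem 4.* We treat each block of $k$ updates as one step in Lemma 1. Consider a block starting at $\tau$, and write

$$w=w_\tau,\qquad w^+=w_{\tau+k},\qquad D=\|w^+-w\|_{L^2},\qquad b=\alpha B(k).$$

Sums over $t$ run over this block. Let $M=\max_{i\le k}\|w_{\tau+i}-w\|_{L^2}$. Smoothness and the strong form of Assumption 2 give

$$\|w_{\tau+i}-w+\alpha i\nabla f(w)\|_{L^2}\le b+M/16\qquad(i\le k).$$

The case $i=k$ shows that $\alpha k\|\nabla f(w)\|_{L^2}\le D+b+M/16$. Hence $M\le D+2b+M/8$, so $M\le\frac87(D+2b)$. It follows that

$$\alpha L\sum_t\mathbb E\|w^+-w_t\|^2\le\tfrac14M^2\le\tfrac23D^2+3b^2.\qquad(11)$$

For any $u$, convexity and smoothness give

$$\langle\nabla f_t(w_t),w^+-u\rangle\ge f_t(w^+)-f_t(u)-\tfrac L2\|w^+-w_t\|^2.$$

Substitute this and (11) into the identity

$$\|w^+-u\|^2=\|w-u\|^2-\|w^+-w\|^2-2\alpha\sum_t\langle\nabla f_t(w_t),w^+-u\rangle.$$

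The result is

$$\mathbb E\|w^+-u\|^2\le\mathbb E\|w-u\|^2-2\alpha\,\mathbb E\sum_t[f_t(w^+)-f_t(u)]-\tfrac13D^2+3b^2.$$

Because $f_t$ is convex and $f$ is $L$-smooth,

$$e_t(w^+)-e_t(w)\ge\langle\nabla e_t(w),w^+-w\rangle-\tfrac L2\|w^+-w\|^2.$$

Therefore

$$-2\alpha\,\mathbb E\sum_t[e_t(w^+)-e_t(w)]\le2bD+\tfrac1{16}D^2\le4b^2+\tfrac5{16}D^2.$$

Since $5/16<1/3$, we conclude that

$$\mathbb E\|w^+-u\|^2\le\mathbb E\|w-u\|^2-2\alpha\,\mathbb E\sum_t[f_t(w)-f_t(u)]+2\alpha k\,\mathbb E[f(w)-f(w^+)]+7b^2.$$

This is (a) for the block-averaged losses, with step size $\alpha k$. Hypothesis (b) holds for those losses with profile $m\mapsto B(km)/k$, and (c) holds with $z=w^*$.

Apply the lemma to $n/k$ blocks starting at $\tau$, and put $r=\mathbb E\|w_\tau-w^*\|^2$. The objective differences in the additive terms telescope. Since $\mathbb Ef(w_\tau)-f^*\le Lr/2$ and $B(k)^2/k\le\Gamma_k(n)^2$, the additive terms sum to at most $r/16+7\alpha^2n\Gamma_k(n)^2$. The last term in Lemma 1 becomes $2\alpha^2n\Gamma_k(n)^2$. Thus

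$$2\alpha k\sum_{i<n/k}\mathbb E[f(w_{\tau+ik})-f^*]\le3r+16\alpha^2n\,\Gamma_k(n)^2.$$

Taking $\tau=0$ and $n=T$ proves the first claim. For the second, repeat Appendix A.3 with averages over multiples of $k$. This gives

$$A_{i+1}\le\frac{3A_i}{\alpha\mu N}+16\alpha\Gamma_k(2N)^2\le\tfrac12A_i+16\alpha\Gamma_k(2N)^2,$$

and iterating completes the proof. ∎

**The noise term is attained.** Let $k=\lfloor1/(16\alpha L)\rfloor\ge1$ and $a=Ck^{-\gamma/2}$. Take $f(w)=Lw^2/2$ and $f_t(w)=f(w)\pm aw$, with the sign changing every $k$ steps. A window of length $m$ has error at most $a\min\{m,k\}\le Cm^{1-\gamma/2}$.

With $\rho=(1-\alpha L)^k\le e^{-1/32}$, we have $|w_{(i+1)k}-\rho w_{ik}|=(1-\rho)a/L$. So one of any two consecutive block endpoints has gap $\Omega(a^2/L)=\Omega(C^2\alpha^\gamma L^{\gamma-1})$.

## A.6 Justifications for the example orders

*Proof of Proposition 1.* Choose $\nabla f(w)=\mathbb E_\pi\nabla f(w;x)$. For $\mathcal F_\tau$-measurable $w$, the conditional mean of $\nabla e_{\tau+k-1}(w)$ has norm at most $2G$ times the total variation distance. The triangle inequality in $L^2$ gives the stated $B$. Exchanging sums,

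$$\Gamma(N)=2G\sum_{k\le N}\phi(k)\sum_{j:\,2^j\ge k}2^{-j/2}\le\frac{2G}{1-2^{-1/2}}\sum_{k\le N}\frac{\phi(k)}{\sqrt k}.$$

The constant $2/(1-2^{-1/2})$ is less than 7. ∎

*Proof of Proposition 2.* We smooth the losses for the analysis only, and then use a covering argument as in Lu et al. (2022, Proposition 2). Put $\lambda=R/(G\sqrt T)$ and

$$h(w;x)=\min_{v\in\mathcal W}\Big\{f(v;x)+\frac{\|v-w\|^2}{2\lambda}\Big\}.$$

On $\mathcal W$, these Moreau envelopes have $1/\lambda$-Lipschitz gradients of norm at most $G$. They satisfy $0\le f(w;x)-h(w;x)\le\lambda G^2/2$. Let $h$ be their average over the dataset.

We use Lemma 6 of Lu et al. It states that if $X_1,\dots,X_n$ have norm at most one and sum to zero, then a uniform sample of $k$ of them without replacement has a sum of norm at least $a$ with probability at most $2e^2\exp(-a^2/(32k))$.

Take a net of $\mathcal W$ with radius $R/\sqrt{nT}$ and at most $(1+2\sqrt{nT})^d$ points. Call an interval of times within one epoch a *run*. There are at most $T^2$ runs. By a union bound, with probability at least $1-p$, every run of length $k$ satisfies, at every net point,

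$$\Big\|\sum_{t\in\text{run}}[\nabla h(w;x_t)-\nabla h(w)]\Big\|\le2G\sqrt{32k\Lambda}.$$

Passing to an arbitrary point of $\mathcal W$ adds at most $2Gk/\sqrt n\le2G\sqrt k$.

Every window consists of whole epochs, which cancel, and at most two runs. On this event, the smoothed losses therefore satisfy (b) deterministically with

$$B(m)=4G\big(1+\sqrt{32\Lambda}\big)\sqrt{\min\{m,n\}}.$$

For this profile, $\Gamma(T)=O(G\sqrt\Lambda\log(2n))$.

Fix permutations in this event. By (7), the actual SGD iterates satisfy (a) for the smoothed losses, with $c_t=\alpha^2G^2+\alpha\lambda G^2$. Apply Lemma 1 with $z$ a minimizer of $h$ on $\mathcal W$. Converting back to $f$ gives

$$f(\bar w)-f^*\le\frac{R^2}{\alpha T}+\alpha\big(G^2+\Gamma(T)^2\big)+\tfrac32\lambda G^2.$$

The stated step size gives the result. ∎

## A.7 Proof for Theorem 5

**Decomposing the profile.** Let $b_i=B(i)-B(i-1)$. Put $\nu_i=b_i-b_{i+1}$ for $i<T$, and $\nu_T=b_T$. These numbers are nonnegative, and

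$$B(m)=\sum_{i=1}^T\nu_i\min\{m,i\}\quad(0\le m\le T),\qquad\sum_i\nu_i=B(1)\le G.$$

Summing two geometric series gives $\sum_j2^{-j/2}\min\{2^j,i\}\le7\sqrt i$. Hence $\Gamma(T)\le7\sum_i\nu_i\sqrt i$. Define

$$A=\frac13\Big(G+\sum_i\nu_i\sqrt i\Big),\qquad\eta=\frac{A}{2\sqrt T}.$$

Then $\sigma(T)/(42\sqrt T)\le\eta\le G/3$.

**The two problems.** Let $(\xi_t)_{t\in\mathbb Z}$ be independent standard Gaussians, and let $\mathcal F_\tau$ be generated by the $\xi_t$ with $t<\tau$. Set

$$M^i_t=\frac1{\sqrt i}\sum_{k=0}^{i-1}\xi_{t-k},\qquad x_t=\pm\eta+\frac13\Big(G\xi_t+\sum_{i=1}^T\nu_iM^i_t\Big).$$

Take $\mathcal W=[-R,R]$, $w_0=0$ and $f(w;x)=xw$. The objective is $f(w)=\pm\eta w$.

Each $M^i_t$ has unit variance, so $\|x_t\|_{L^2}\le G$. This verifies Assumption 1.

The conditional mean of $M^i_t$ given $\mathcal F_\tau$ has $L^2$ norm at most one, and vanishes for $t\ge\tau+i-1$. The left side of (2) is therefore at most $\sum_i\nu_i\min\{m,i\}=B(m)$. This verifies Assumption 2.

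**Testing between them.** Write $x_t=\pm\eta+\sum_{k<T}a_k\xi_{t-k}$. The coefficients sum to $A$, so

$$x_t=\sum_{k<T}a_k\,(\xi_{t-k}\pm\eta/A).$$

In both problems, the observations are thus the same function of $2T-1$ independent unit-variance Gaussians, whose common mean is $\eta/A$ or $-\eta/A$. The Kullback–Leibler divergence between the two observation laws is at most $T(2\eta/A)^2=1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

At every $w\in\mathcal W$, the gaps in the two problems sum to $2\eta R$. For any estimator, the two expected gaps therefore sum to at least $2\eta R(1-2^{-1/2})$. One of them is at least

$$\eta R\,(1-2^{-1/2})\ge\frac{R\,\sigma(T)}{150\sqrt T}.$$

For the strongly convex statement, use the same examples with $f(w;x)=xw+\mu w^2/2$ on $[-G/\mu,G/\mu]$. The gradient errors are unchanged, and Assumption 1 holds with $2G$. The two gaps are $\frac\mu2(w\pm\eta/\mu)^2$, and they sum to at least $\eta^2/\mu$. The same testing argument gives $\Omega(\sigma(T)^2/(\mu T))$. ∎
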